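\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}
\begin{document}
\title{Destruction and Creation of Self-Adjointness\\ by White and Fractional Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Schr\"odinger operator on the half-line whose potential is a
deterministic continuous function $p(t)$ plus $c$ times a white or fractional
Gaussian noise. It is shown that, as $p$ varies, the set of those $c$ for which
the operator is almost surely self-adjoint runs exactly through the symmetric
$G_\delta$ subsets of the line. In particular, noise can destroy the
self-adjointness of an operator with purely discrete spectrum, and it can also
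create self-adjointness. Every such set is realized by a smooth $p$ with
$|p|\le W$, where $W$ is any given positive non-decreasing function with
$\int^\infty W^{-1/2}dt<\infty$. This condition on $W$ cannot be weakened.
\end{abstract}

\section{Introduction.}

Ram\'irez, Rider and Vir\'ag \cite{RRV} described the edge of the
$\beta$-ensemble by the stochastic Airy operator, which is the case $p(t)=t$ of
\begin{equation}
-\frac{d^2}{dt^2}+p(t)+\frac2{\sqrt\beta}B'_\omega(t)\ ,\quad t\ge0\ .
\label{e:beta}
\end{equation}
Here $B_\omega$ is a standard Brownian motion, and the Dirichlet condition is
imposed at the origin. Minami \cite{M} observed that (\ref{e:beta}) defines a
closed symmetric operator for every continuous $p$. He proved that it is almost
surely self-adjoint, with purely discrete spectrum, if $p\ge0$ grows at least
like a positive power of $t$. His result also covers fractional Brownian motion.
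Gaudreau Lamarre \cite{GL} obtained a self-adjoint operator with compact
resolvent for more general Gaussian noises when $p\ge0$ and
$p(t)/\log t\to\infty$. For self-adjointness when $p=0$, see \cite{DL}.

In all these results the operator without noise is self-adjoint, and the
strength of the noise plays no role. One may therefore hope to replace the
hypothesis of \cite{M} by the assumption that $-d^2/dt^2+p$ is self-adjoint with
discrete spectrum. Failing this, one may hope that self-adjointness of
(\ref{e:beta}) is at least independent of $\beta$, or monotone in $\beta$. Our
purpose is to show that all of this is false. Let $\beta=\infty$ stand for the
absence of noise.

\begin{thm}
Let $\Sigma$ be a $G_\delta$ subset of $(0,\infty]$, and let $\eps>0$. There is
a non-random smooth real function $p$ with $|p(t)|\le(1+t)^{2+\eps}$ such that,
with probability one, the set of those $\beta$ for which {\rm(\ref{e:beta})} is
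self-adjoint equals $\Sigma$. For each fixed $\beta\in\Sigma$ the spectrum is
almost surely purely discrete. For $\eps=0$ there is no such $p$ unless
$\Sigma=(0,\infty]$.
\end{thm}

For instance, (\ref{e:beta}) can be self-adjoint for $\beta=1,2,4$ and for no
other value. To state the general result, fix $h\in(0,1)$ and let $X=X_\omega$
be a fractional Brownian motion of Hurst parameter $h$, that is, a continuous
centered Gaussian process with $X(0)=0$ and $\E(X(t)-X(s))^2=|t-s|^{2h}$. For a
real continuous $p$ and $c\in\R$, let
\begin{equation}
H=H(c,\omega)=-\frac{d^2}{dt^2}+p(t)+cX'_\omega(t)\ ,\quad t\ge0\ ,
\label{e:H}
\end{equation}
be the closed symmetric operator of \cite{M}, and put
$$S_\omega(p)=\{c\in\R;\ H(c,\omega)\ \mbox{is self-adjoint}\}\ .$$
A set $S\subset\R$ is called symmetric if $S=-S$.

\begin{thm}
Let $W$ be a positive non-decreasing function on $[0,\infty)$.
\begin{description}
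\item[(i)] For every continuous $p$ and every $c$, the probability that
$c\in S_\omega(p)$ is $0$ or $1$. The values of $c$ for which it is $1$ form a
symmetric $G_\delta$ set.
\item[(ii)] If $\int_0^\infty W^{-1/2}dt=\infty$ and $p\ge-W$ is continuous,
then $S_\omega(p)=\R$ with probability one.
\item[(iii)] If $\int_0^\infty W^{-1/2}dt<\infty$, then for every symmetric
$G_\delta$ set $S\subset\R$ there is a non-random smooth real $p$ with
$|p|\le W$ such that $S_\omega(p)=S$ with probability one. Moreover, for each
fixed $c\in S$ the resolvent of $H(c,\omega)$ is almost surely Hilbert-Schmidt.
\end{description}
\end{thm}

Theorem 1 is obtained by taking $h=1/2$, $W(t)=(1+t)^{2+\eps}$ and
$S=\{\pm2/\sqrt\beta;\ \beta\in\Sigma\}$.

The main assertion is (iii); the other two show that it is best possible. For
$c=0$, (ii) is the classical criterion of Hartman-Wintner, Levinson and Sears
\cite{HW,L,S}. Versions which allow a rapidly oscillating term are also known
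(see Read \cite{R}), and our proof of (ii) merely adapts the counting of zeros
in \cite{HW}.

The earlier works closest to (iii) are deterministic. Eastham and Thompson
\cite{ET} changed the limit point or limit circle type by altering the potential
on small intervals, and Kwong \cite{K} showed that the type need not survive an
$L^q$ perturbation with $q<\infty$. Atkinson, Eastham and McLeod \cite{AEM}
classified families of rapidly oscillating potentials. In those examples the
perturbation is specially chosen. Here it is a given stationary noise, and $p$
must be fixed without knowledge of the sample path. We know of no earlier
example in which white or fractional noise changes the type, in either
direction.

The idea of the construction is as follows. We start from a potential of limit
circle type on which the noise has almost no effect. We then insert short
intervals on which the solutions are so large that the noise acts as a shear of
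size $cg_j$, the $g_j$ being almost independent Gaussian variables. A chain of
such shears can multiply the solutions, at a chosen place, by factors of the
forms $cg_j$ and $1+\alpha cg_j$. Factors of the first kind increase with $|c|$.
Those of the second kind have mean one, but for small $\alpha$ a long product of
them is typically small, and decreases with $|c|$. Together they select any
prescribed window of values of $|c|$.

In \S2 we collect the deterministic facts on $H$, and in \S3 we prove (i) and
(ii). The potential is constructed in \S4, and the assertion on the resolvent is
proved in \S5. Some consequences are noted in \S6.

\section{The operator $H$ and its transfer matrices.}

In this section $X$ is any real continuous function. As in \cite{M,SS}, a
solution of $Hu=zu$ is a function $u$ such that $u$ and its quasi-derivative
$u^{[1]}=u'-cXu$ are locally absolutely continuous and
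\begin{equation}
(u^{[1]})'=(p-z-c^2X^2)u-cXu^{[1]}\ .
\label{e:quasi}
\end{equation}
Solutions are of class $C^1$, and Wronskians are constant. We use Weyl's theory
for this equation (\cite[\S2]{M}, \cite{EGNT}). If for one $z\in\mathbf C$ all
solutions are square integrable, then this is so for every $z$, and $H$ has
deficiency indices $(1,1)$. This is the limit circle type. Otherwise $H$ is of
limit point type and is self-adjoint. Adding a bounded real function to $p$
changes neither the type nor the property of having a Hilbert-Schmidt resolvent.

\begin{prop}
Let $W$ be positive and non-decreasing with $\int_0^\infty W^{-1/2}dt=\infty$.
If $p\ge-W$ and $X(t)=o(t)$ as $t\to\infty$, then $H$ is of limit point type for
every $c$.
\end{prop}

{\bf Proof.} Let $I=[2^j,2^{j+1}]$ and $k=\max\{2^j,W(2^{j+1})^{1/2}\}$, where
$j$ is so large that $|cX|\le k$ on $I$. For a non-trivial real solution of
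$Hu=0$, the Pr\"ufer angle defined by $\cot\theta=u^{[1]}/(ku)$ satisfies
$$\theta'=k\cos^2\theta+cX\sin2\theta+k^{-1}(c^2X^2-p)\sin^2\theta\le4k
\quad\mbox{on }I\ .$$
It increases by $\pi$ between successive zeros of $u$, so $u$ has at most
$1+4k2^j/\pi$ zeros in $I$. Take real solutions $u_1,u_2$ with Wronskian one.
The argument of $u_1+iu_2$ has derivative $(u_1^2+u_2^2)^{-1}$, and therefore
$\int_I(u_1^2+u_2^2)^{-1}dt\le2\pi+4k2^j\le11k2^j$. By the Schwarz inequality,
$$\int_I(u_1^2+u_2^2)\,dt\ge\frac{2^j}{11k}
=\frac1{11}\min\{1,\,2^jW(2^{j+1})^{-1/2}\}\ .$$
Since $W$ is monotone, the sum over $j$ diverges. \hfill$\Box$

\bigskip
Our potentials will be given in the amplitude-phase form of Milne \cite{Mi}. For
a smooth function $\rho>0$, put
\begin{equation}
p=\frac{\rho''}{\rho}-\frac1{\rho^4}\ ,\qquad
\vartheta(t)=\int_0^t\frac{ds}{\rho(s)^2}\ ,\qquad
v=\binom{v_1}{v_2}=\rho\binom{\cos\vartheta}{\sin\vartheta}\ .
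\label{e:milne}
\end{equation}
Then $v''=pv$ and $v_1v_2'-v_1'v_2=1$. Let $V$ be the matrix with rows $v^\top$
and $v'^\top$. To a solution $u$ of $Hu=iu$ we attach the vector
$y=V^{-1}(u,u')^\top$, so that $u=v^\top y$, and we define the transfer matrix
by $y(t)=Y(t,s)y(s)$. It has determinant one, whence $\|Y^{-1}\|=\|Y\|$. Set
$$\mu(s,t)=\|v^\top Y(\cdot,s)\|_{L^2(s,t)}\ .$$
The two entries of $v(t)^\top Y(t,0)$ form a fundamental system of solutions.
Hence {\em $H$ is self-adjoint if and only if $\mu(0,\infty)=\infty$.}

Write $\one$ for the unit matrix, $e_1,e_2$ for the standard basis, and
$$N_\theta=\binom{-\sin\theta}{\cos\theta}(\cos\theta,\ \sin\theta)\ ,\qquad
N(t)=\rho(t)^2N_{\vartheta(t)}\ .$$
The matrix $N_\theta$ has square zero. Both $N_\theta$ and its
$\theta$-derivative $\dot N_\theta$ have norm one and trace zero, and
$N'=(\rho^2)'N_\vartheta+\dot N_\vartheta$.

\begin{lemma}
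Suppose that $X=A+Q$ on an interval, where $A$ is of class $C^1$. Then
$\tilde y=(\one-cQN)y$ satisfies $u=v^\top\tilde y$ and
\begin{equation}
\tilde y'=\{c(A'N-QN')-(i+c^2Q^2)N\}\tilde y\ .
\label{e:sys}
\end{equation}
\end{lemma}

{\bf Proof.} By (\ref{e:quasi}), the function $w=u'-cQu=u^{[1]}+cAu$ satisfies
$$u'=cQu+w\ ,\qquad w'=(p-i+cA'-c^2Q^2)u-cQw\ .$$
Direct computation gives $V^{-1}N_0V=N$ and
$V^{-1}\operatorname{diag}(1,-1)V=-N'$. Hence $\tilde y=V^{-1}(u,w)^\top$, and
variation of constants yields (\ref{e:sys}). \hfill$\Box$

\section{Restrictions on the set of self-adjointness.}

From now on $X$ is the fractional Brownian motion, which we may take to be
defined on all of $\R$. We need the following standard facts (see \cite{N,Bo}).
The generalized process $X'$ has spectral density ${\rm const}\cdot|\xi|^{1-2h}$,
and away from the diagonal its covariance is
\begin{equation}
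h(2h-1)|t-s|^{2h-2}\ .
\label{e:cov}
\end{equation}
The primitives $F(t)=\int_0^tf$ of the real functions $f\in C_0^\infty(\R)$ form
a dense subspace of the Cameron-Martin space of $X$, with
\begin{equation}
\|F\|_{CM}^2={\rm const}\int|\hat f(\xi)|^2|\xi|^{2h-1}d\xi\ .
\label{e:CM}
\end{equation}
For any orthonormal basis $\{F_j\}$ of that space, one has $X=\sum_jg_jF_j$
almost surely and locally uniformly, with independent standard normal $g_j$.

\bigskip
{\bf Proof of Theorem 2 (i), (ii).} Choose the basis with
$F_j'\in C_0^\infty(\R)$. Changing finitely many $g_j$ adds a bounded function
to the potential. Thus self-adjointness is a tail event of $\{g_j\}$, and has
probability $0$ or $1$.

Let $u_1,u_2$ be the solutions of $Hu=0$ with initial data $(1,0)$ and $(0,1)$.
By what we have just shown, the set in (i) equals
$$\bigcap_{m\ge1}\bigcup_{l\ge1}\Bigl\{c;\
\mathbf P\Bigl(\int_0^l(u_1^2+u_2^2)dt>m\Bigr)>\frac12\Bigr\}\ .$$
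The solutions depend continuously on $c$, so the sets in braces are open by
Fatou's lemma. Symmetry holds because $-X$ has the same law as $X$. This proves
(i).

Since $\E\sup_{[0,2^j]}|X|={\rm const}\cdot2^{jh}$, the series
$\sum_j2^{-j}\sup_{[0,2^j]}|X|$ converges almost surely. Hence $X(t)=o(t)$, and
(ii) follows from Proposition 1. \hfill$\Box$

\section{Construction of the potential.}

Assume $\int_0^\infty W^{-1/2}dt<\infty$. Put $W(t)=W(0)$ for $t<0$, and
$$\rho_0(t)=\int_{-\infty}^\infty W(t-s)^{-1/4}\frac{ds}{\cosh s}\ .$$
This function is smooth, non-increasing and square integrable on $[0,\infty)$.
The first two derivatives of $1/\cosh$ are bounded in modulus by $1/\cosh$, and
$\rho_0\ge\frac\pi2W^{-1/4}$. Hence
\begin{equation}
|\rho_0'|\le\rho_0\ ,\qquad|\rho_0''|\le\rho_0\ ,\qquad\rho_0^{-4}\le W/2\ .
\label{e:rho0}
\end{equation}
The amplitude $\rho$ in (\ref{e:milne}) will be $\rho_0$ plus a sequence of
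narrow bumps.

Fix $R\ge1$. We write $o_P(1)$ for a quantity whose norm, maximized over
$|c|\le R$, tends to zero in probability. The convergence is understood to be
uniform in the (non-random) position of the interval under consideration, and in
the value of $\vartheta$ at its left end.

We first show that the noise is negligible where there is no bump, however long
the interval may be. The moving average in the proof is that of \cite{RRV,M},
with the window adapted to the local wavelength.

\begin{lemma}
For intervals $[s,t]\subset[T,\infty)$ on which $\rho=\rho_0$, we have
$$\|Y(t,s)-\one\|+\mu(s,t)=o_P(1)\qquad(T\to\infty)\ ,$$
uniformly in $s$ and $t$.
\end{lemma}

{\bf Proof.} Put $r=\rho_0^2$ and $m=\int_T^\infty r\,dx$. Let $T$ be so large
that $m\le1$ and $r\le1$ on $[T,\infty)$. On $[s,t]$ we have $|r'|\le2$,
$\|N\|=r$ and $\|N'\|\le3$. Apply Lemma 1 with
$A(x)=r(x)^{-1}\int_x^{x+r(x)}X$. Then
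$$Q(x)=-\int_0^1\{X(x+\lambda r)-X(x)\}d\lambda\ ,\qquad
rA'=(1+r')\{X(x+r)-X(x)\}+r'Q\ .$$
Thus each entry of $F=A'N-QN'$ is an integral of the increments
$X(x+\lambda r(x))-X(x)$, $0\le\lambda\le1$, against a non-random signed measure
of bounded total variation. We use (\ref{e:cov}) and the inequality
$|x|^{2h-2}\le1+x^{-2}$. They show that the covariance of an entry of $F(x)$
with an entry of $F(x')$ has modulus at most $\Gamma(x,x')$, where $\Gamma$ is
symmetric and, for $x\le x'$,
$$\Gamma(x,x')=
\begin{cases}C& (x'-x\le2r(x))\ ,\\
Cr(x)r(x')\{1+(x'-x)^{-2}\}& (x'-x>2r(x))\ .\end{cases}$$
Here $C$ is an absolute constant. Since $r$ is non-increasing,
$$\gamma:=\int_T^\infty\!\!\int_T^\infty\Gamma\,dx\,dx'\le C(5m+m^2)\to0\ .$$

Let $\Phi'=cF\Phi$, $\Phi(s)=\one$, and expand $\Phi(x)$ in powers of $c$. Each
entry of the coefficient of $c^n$ is a sum of $2^{n-1}$ integrals $\mathcal I$,
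over the simplex $s<x_1<\dots<x_n<x$, of a product of one entry from each
$F(x_j)$. By Wick's formula, the integrand of $\E\,\mathcal I^4$ is bounded by
the sum, over all pairings of the $4n$ variables, of the corresponding products
of $\Gamma$. This bound is symmetric in the variables, so that
$$\E\,\mathcal I^4\le\frac{(4n-1)!!}{(n!)^4}\gamma^{2n}
\le\frac{(4n\gamma)^{2n}}{(n!)^4}\le(6\sqrt\gamma)^{4n}\ .$$
Consequently
\begin{equation}
\Bigl(\E\sup_{|c|\le R}\|\Phi(x)-\one\|^4\Bigr)^{1/4}
\le2\sum_{n\ge1}(12R\sqrt\gamma)^n\to0\ ,
\label{e:Phi}
\end{equation}
uniformly in $x\in[s,t]$.

Write the fundamental matrix of (\ref{e:sys}) as $\Phi Z$, with $Z(s)=\one$.
Then $Z'=-(i+c^2Q^2)\Phi^{-1}N\Phi Z$. As $\det\Phi=1$, Gronwall's inequality
gives $\|Z(x)-\one\|\le e^\eta-1$, where
$$\eta=\int_s^t(1+R^2Q^2)\,r\sup_{|c|\le R}\|\Phi\|^2\,dx\ .$$
Also $\int_s^t|v^\top\Phi Z|^2dx\le\eta e^{2\eta}$. By (\ref{e:Phi}) and
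$\E Q^4\le3$, we have $\E\eta=O(m)\to0$. Finally, the factors $\one\pm cQN$ at
$s$ and $t$, which relate $\tilde y$ to $y$, are $\one+o_P(1)$. \hfill$\Box$

\bigskip
Next we compute the effect of one bump. Fix a smooth even function $\phi\ge0$
with support $[-1,1]$, non-increasing on $[0,1]$, and with $\int\phi^2=1$. Let
$\sigma>0$ be the standard deviation of $\int X(\phi^2)'dt$. For
$J=[\tau-\delta,\tau+\delta]$ put
$$\phi_J(t)=\delta^{-1/2}\phi\Bigl(\frac{t-\tau}\delta\Bigr)\ ,\qquad
g_J=-\frac{\delta^{1-h}}\sigma\int X(\phi_J^2)'dt\ .$$
By scaling, $g_J$ is standard normal. If $J$ and $J'$ have length $2\delta$ and
distance at least one, then (\ref{e:cov}) gives
\begin{equation}
|\E g_Jg_{J'}|\le\sigma^{-2}\delta^{2-2h}\ .
\label{e:indep}
\end{equation}
We call $\sqrt M\phi_J$ a {\em bump} of {\em mass} $M$ and {\em strength}
$\kappa=\sigma M\delta^{h-1}$. Its {\em angle} is $\theta=\vartheta(\tau)$,
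taken modulo $2\pi$.

\begin{lemma}
Suppose that $\rho=\rho_0+\sqrt M\phi_J$ and $\rho_0\le\delta^2$ on $J=[s,t]$,
and let $\delta\to0$.
\begin{description}
\item[(i)] If the strength $\kappa>0$ is fixed, then
$$Y(t,s)=\one+c\kappa g_JN_\theta+o_P(1)\ ,\qquad\mu(s,t)=o_P(1)\ .$$
\item[(ii)] If the mass $M>0$ is fixed and $\theta=0$, then
$\|v_2\|_{L^2(J)}\to0$ and
$$\delta\|Y(t,s)\|=o_P(1)\ ,\qquad
\|v^\top Y(\cdot,s)-\sqrt M\phi_Je_1^\top\|_{L^2(J)}=o_P(1)\ .$$
\end{description}
\end{lemma}

{\bf Proof.} After a rotation of $v$ and $y$ we may assume $\vartheta(\tau)=0$.
Use Lemma 1 with the constant function $A=X(\tau)$. The law of
$\delta^{-h}\sup_J|Q|$ does not depend on $J$. It is therefore enough to argue
on the event that this variable is at most a fixed number $q$. The constants in
$O(\cdot)$ may depend on $q$, on $R$, and on the fixed value of $\kappa$ or $M$.

Put $b=\sqrt M\phi_J$. In both cases $b^2=O(\delta^{-1})$ and
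$\max\{\kappa,\kappa^{-1}\}=O(\delta^{h-1})$. Since $\rho\ge b$ and $b$
decreases away from $\tau$,
\begin{equation}
|\vartheta(x)|\le\delta/b(x)^2\qquad(x\in J)\ .
\label{e:angle}
\end{equation}
The matrix $\Delta=N-b^2N_0$ satisfies
\begin{align*}
\Delta&=(\rho_0^2+2\rho_0b)N_\vartheta+b^2(N_\vartheta-N_0)\ ,\\
\Delta'&=(\rho_0^2+2\rho_0b)'N_\vartheta+(b^2)'(N_\vartheta-N_0)
+\dot N_\vartheta\ .
\end{align*}
Hence $\|\Delta\|=O(\delta)$. Taking $\lambda=b^2$ as the variable on each half
of $J$, we also get
$$\int_J\|\Delta'\|\,dx\le O(\delta)
+2\int_0^{b(\tau)^2}\min\{2,\delta/\lambda\}\,d\lambda
=O(\delta|\log\delta|)\ .$$
Equation (\ref{e:sys}) now reads $\tilde y'=(\zeta N_0+\mathcal E)\tilde y$,
where
$$\zeta=-cQ(b^2)'-(i+c^2Q^2)b^2\ ,\qquad
\mathcal E=-cQ\Delta'-(i+c^2Q^2)\Delta\ ,$$
and we have
$$\int_J|\zeta|=O(\kappa)\ ,\qquad\int_J\zeta=c\kappa g_J+O(M)\ ,\qquad
\int_J\|\mathcal E\|=O(\delta^{1+h}|\log\delta|)\ .$$

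Let $D=\operatorname{diag}(1,\kappa)$ and $\eta=\delta^{2h}|\log\delta|$. Then
$D^{-1}N_0D=N_0/\kappa$ and $\int_J\|D^{-1}\mathcal ED\|=O(\eta)$. Let
$\tilde Y$ be the fundamental matrix with $\tilde Y(s)=\one$. Since $N_0^2=0$,
Gronwall's inequality gives
\begin{equation}
D^{-1}\tilde Y(x)D=\one+\Bigl(\frac1\kappa\int_s^x\zeta\Bigr)N_0+O(\eta)
\qquad(x\in J)\ .
\label{e:shear}
\end{equation}
At the two ends of $J$ we have $\|N\|\le\delta^4$, so the factors relating
$\tilde y$ to $y$ there are $\one+O(\delta^4)$.

In case (i), $D$ is fixed and $M\to0$. Thus (\ref{e:shear}) gives the formula
for $Y(t,s)$, and $\mu(s,t)^2=O(\int_J\rho^2)\to0$.

In case (ii), $\kappa\to\infty$, and (\ref{e:shear}) gives
$e_1^\top\tilde Y=e_1^\top+O(\eta)$ and $\|\tilde Y\|=O(\delta^{h-1})$. By
(\ref{e:angle}),
$$|v-be_1|\le\rho_0+b\min\{2,\delta/b^2\}\le\delta^2+\sqrt{2\delta}\ ,$$
so that $\|v-be_1\|_{L^2(J)}=O(\delta)$. Therefore
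$\|v^\top\tilde Y-be_1^\top\|_{L^2(J)}=O(\delta^h+\eta)$, and all three
assertions follow. \hfill$\Box$

\bigskip
Thus a bump of the first kind is a random shear which contributes almost nothing
to the $L^2$ norm. A bump of the second kind contributes in proportion to the
first coordinate of $y$. The next lemma arranges the shears so that this
contribution is large only for selected values of $c$.

\begin{lemma}
Let $K\subset U\subset[0,\infty)$, where $K$ is a compact interval and $U$ is
relatively open, and let $0<\eps<1$. There are $k\ge1$, positive numbers
$M,\kappa_1,\dots,\kappa_k$ and angles $\theta_1,\dots,\theta_k$ with the
following property. If $g_1,\dots,g_k$ are independent standard normal variables
and
\begin{equation}
a(c)=\sqrt Me_1^\top(\one+c\kappa_kg_kN_{\theta_k})\cdots
(\one+c\kappa_1g_1N_{\theta_1})\ ,
\label{e:a}
\end{equation}
then with probability at least $1-\eps$ we have, for all $|c|\le R$,
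\begin{equation}
|a(c)|\ge1/\eps\quad\mbox{if }|c|\in K\ ,\qquad
|a(c)|\le\eps\quad\mbox{if }|c|\notin U\ .
\label{e:select}
\end{equation}
\end{lemma}

{\bf Proof.} We first solve the problem with scalar products. There are $d>0$
and a function
$$\Psi(x)=\nu\log x-\gamma x^2/2+\gamma'\qquad(\nu\in\{0,1\},\ \gamma>0)$$
such that $\Psi\ge d$ on $K$ and $\Psi\le-d$ on $[0,\infty)\setminus U$. Indeed,
if $0\notin K$, choose $0<x_1<x_2$ with $K\subset(x_1,x_2)$ and
$[x_1,x_2]\subset U$. Take $\nu=1$, determine $\gamma,\gamma'$ by
$\Psi(x_1)=\Psi(x_2)=0$, and use strict concavity. If $0\in K$, choose $x_2$
with $K\subset[0,x_2)$ and $[0,x_2]\subset U$, and take
$\Psi(x)=(x_2^2-x^2)/2$.

For a large integer $l$, put $k=\nu l+l^2$,
$C_l=\exp\{l(\gamma'-\nu\E\log|g_1|)\}$ and
$$\Pi(c)=C_l\prod_{j=1}^{\nu l}(cg_j)\prod_{j=\nu l+1}^k
\bigl(1+c\sqrt{\gamma/l}\,g_j\bigr)\ .$$
As $l\to\infty$, we have $\max_j|g_j|/\sqrt l\to0$ in probability. For the $l^2$
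indices of the second product, we also have $l^{-3/2}\sum g_j\to0$ and
$l^{-2}\sum g_j^2\to1$ in probability. Expand the logarithm of that product to
second order, and apply the law of large numbers to the first product. This
gives
$$|\Pi(c)|=\exp\{l(\Psi(|c|)+o_P(1))\}\ .$$
Hence we can fix $l$ and a compact set $\mathcal G\subset\R^k$, of standard
Gaussian measure at least $1-\eps$, such that for $(g_j)\in\mathcal G$ and
$|c|\le R$,
\begin{equation}
|\Pi(c)|\ge2/\eps\quad\mbox{if }|c|\in K\ ,\qquad
|\Pi(c)|\le\eps/2\quad\mbox{if }|c|\notin U\ .
\label{e:Pi}
\end{equation}

We now imitate $\Pi$ by a product of shears. Write
$\Pi(c)=C_l\prod_{j=1}^k(\alpha_j+\alpha_j'cg_j)$, where $\alpha_j\in\{0,1\}$
and $\alpha_j'>0$. For $\lambda>0$ define vectors by
$$w_0=e_1\ ,\qquad w_1=e_2\ ,\qquad w_{j+1}=\lambda\alpha_jw_j-w_{j-1}
\quad(1\le j\le k)\ .$$
If $w^\perp$ denotes $w$ rotated by $\pi/2$, then
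$w_{j+1}^\top w_j^\perp=\det(w_j,w_{j+1})=1$. In particular $w_j\ne0$. Let
$$P_0=\one\ ,\qquad
P_j=(\one+\lambda\alpha_j'cg_j\,w_j^\perp w_j^\top)P_{j-1}\ .$$
These factors have the form in (\ref{e:a}), with
$\kappa_j=\lambda\alpha_j'|w_j|^2$ and $\theta_j=\arg w_j$. Put
$\xi_0=w_0^\top$ and $\xi_j=w_j^\top P_{j-1}$ for $1\le j\le k+1$. Since also
$\xi_j=w_j^\top P_j$ for $0\le j\le k$, we obtain
$$\xi_{j+1}=\lambda(\alpha_j+\alpha_j'cg_j)\xi_j-\xi_{j-1}\ .$$
It follows that $C_l\lambda^{-k}|w_{k+1}^\top P_k|\to|\Pi(c)|$ as
$\lambda\to\infty$, uniformly for $(g_j)\in\mathcal G$ and $|c|\le R$. Fix
$\lambda$ so large that the error is at most $\eps/2$. Put
$\sqrt M=C_l\lambda^{-k}|w_{k+1}|$, and subtract $\arg w_{k+1}$ from every
$\theta_j$. This conjugates $P_k$ by a rotation, so that
$|a(c)|=C_l\lambda^{-k}|w_{k+1}^\top P_k|$. Now (\ref{e:select}) follows from
(\ref{e:Pi}). \hfill$\Box$

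\bigskip
The three lemmas together give one stage of the construction. It is important
that the number $L$ below does not depend on where the stage is placed.

\begin{prop}
Given $K,U,R,\eps$ as above, there are $L\ge2$ and $T_*>0$ with the following
property. For any $T\ge T_*$ and any value of $\vartheta(T)$, one can define
$\rho$ on $[T,\infty)$ as $\rho_0$ plus finitely many bumps with disjoint
supports in $(T,\infty)$, the last support being $J$, so that:
\begin{description}
\item[(i)] $|p|\le W$ on $[T,\infty)$, $|J|^{1-h}\le\eps$, and
$$\int_T^\infty\rho^2dt\le L\ ,\qquad
\Bigl(1+\int_T^\infty\rho^2dt\Bigr)\int_T^\infty v_2^2\,dt\le\eps\ ;$$
\item[(ii)] for each $T'>\max J$, with probability at least $1-2\eps$ there are
row vectors $a(c)$, $|c|\le R$, which satisfy {\rm(\ref{e:select})} and, for all
$|c|\le R$,
$$\|Y(T',T)\|\le L\ ,\qquad
\|v^\top Y(\cdot,T)-\phi_Ja(c)\|_{L^2(T,T')}\le\frac\eps{1+|a(c)|}\ .$$
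\end{description}
\end{prop}

{\bf Proof.} Take $k,M,\kappa_j,\theta_j$ from Lemma 4. For $0<\delta\le1/2$ we
use $k+1$ bumps, on intervals $J_j=[\tau_j-\delta,\tau_j+\delta]$ with
$\tau_j\in[T+3j-2,T+3j-1]$. For $j\le k$ the $j$-th bump has strength
$\kappa_j$. The last one, on $J=J_{k+1}$, has mass $M$. Choose $T_*(\delta)$ so
large that the following hold whenever $T\ge T_*(\delta)$.
\begin{description}
\item[(a)] $\rho_0(T)\le\delta^2$ and $\int_T^\infty\rho_0^2dt\le\delta$.
\item[(b)] For each interval as in Lemma 2, with probability at least
$1-\delta$, the quantity estimated there is at most $\delta^2$ for all
$|c|\le R$.
\item[(c)] $|p|\le W$ on $[T,\infty)$.
\end{description}
To see that (c) is possible, let $C_\delta$ bound the second derivatives of the
bumps. By (\ref{e:rho0}), we have
$|p|\le1+C_\delta\rho_0^{-1}+\rho_0^{-4}\le2\rho_0^{-4}\le W$ as soon as
$\rho_0$ is small enough.

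We choose $\tau_1,\tau_2,\dots$ in turn. When $\tau_j$ moves from one end of its
unit interval to the other, carrying its bump along, $\vartheta(\tau_j)$ varies
continuously and gains at least $(1-\delta)\delta^{-4}>2\pi$. So we can give the
$j$-th bump the angle $\theta_j$ for $j\le k$, and the last bump the angle $0$.

Now let $\delta\to0$. All limits are uniform in $T\ge T_*(\delta)$,
$\vartheta(T)$ and $T'$. We have $\int_{[T,\infty)\setminus J}\rho^2\to0$ and
$\int_J\rho^2\to M$, while $\int_Jv_2^2\to0$ by Lemma 3 (ii). This gives (i) for
small $\delta$, provided that $L\ge M+1$.

Define $a(c)$ by (\ref{e:a}) with $g_j=g_{J_j}$. By (\ref{e:indep}), the
covariance matrix of this Gaussian vector tends to the identity. Its law
therefore tends to the standard Gaussian law in total variation, and
(\ref{e:select}) holds with probability at least $1-\eps-o(1)$.

The factors in (\ref{e:a}) are bounded in probability. We apply Lemma 3 (i) to
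the first $k$ bumps, and (b) to the $k+1$ gaps before $J$. This yields
$$\mu(T,\min J)=o_P(1)\ ,\qquad\sqrt Me_1^\top Y(\min J,T)=a(c)+o_P(1)\ ,$$
and shows that $Y(\min J,T)$ is bounded in probability. By Lemma 3 (ii),
$$\|v^\top Y(\cdot,T)-\phi_Ja(c)\|_{L^2(T,\max J)}=o_P(1)\ ,$$
and $\|Y(\max J,T)\|\le1/\delta$ with probability tending to one. Applying (b)
to $[\max J,T']$, we get, again with probability tending to one,
$$\|v^\top Y(\cdot,T)\|_{L^2(\max J,T')}\le\delta\ ,\qquad
\|Y(T',T)\|\le2/\delta\ .$$
Since $\sup_{|c|\le R}|a(c)|$ is bounded in probability, it remains to fix a
small $\delta$ and to put $T_*=T_*(\delta)$ and $L=\max\{2/\delta,M+1\}$.
\hfill$\Box$

\bigskip
{\bf Proof of the first assertion of Theorem 2 (iii).} Write $S\cap[0,\infty)$
as the intersection of a decreasing sequence of relatively open sets
$O_m\subset[0,\infty)$. By adding $(m,\infty)$ to $O_m$, we may assume that none
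is empty. Each $O_m$ is a countable union of compact intervals $K$ having
relatively open neighbourhoods $U\subset O_m$, such that each point lies in only
finitely many of these $U$. (Cut each component into a family of compact
intervals which is locally finite in that component, and enlarge them slightly.)
Arrange the pairs obtained for all $m$ in one sequence $(K_n,U_n)$. Then
\begin{equation}
\begin{array}{l}
c\in S\ \Longrightarrow\ |c|\in K_n\ \mbox{for infinitely many }n\ ,\\
c\notin S\ \Longrightarrow\ |c|\notin U_n\ \mbox{for all large }n\ .
\end{array}
\label{e:cover}
\end{equation}

Define recursively
$$\Lambda_1=1\ ,\qquad\eps_n=2^{-n}\Lambda_n^{-2}\ ,\qquad
\Lambda_{n+1}=L_n\Lambda_n\ ,$$
where $L_n$ and $T_{*,n}$ are given by Proposition 2 for $K_n$, $U_n$, $R=n$ and
$\eps_n$. Let $T_1=T_{*,1}$, and $\rho=\rho_0$ on $[0,T_1]$. Suppose that $\rho$
is defined up to $T_n\ge T_{*,n}$. Place the bumps of Proposition 2 with
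$T=T_n$, and call the last support $J^{(n)}$. Choose
$T_{n+1}\ge\max\{T_{*,n+1},1+\max J^{(n)}\}$, and keep this $\rho$ on
$I_n=[T_n,T_{n+1}]$. We write $\phi_n=\phi_{J^{(n)}}$.

In this way (\ref{e:milne}) defines a smooth non-random $p$ with $|p|\le W$ on
$[T_1,\infty)$. Multiplying $p$ by a smooth cut-off which vanishes on $[0,T_1]$
gives $|p|\le W$ everywhere. As this is a bounded perturbation, we may ignore
it.

By the Borel-Cantelli lemma, for almost every $\omega$ the event of
Proposition 2 (ii) occurs on $I_n$ for all large $n$. Fix such an $\omega$ and
{\em any} $c\in\R$, and denote the corresponding row vectors by $a_n$. There is
a constant $C=C(\omega,c)$ with $\|Y(T_n,0)\|\le C\Lambda_n$. Hence for large
$n$,
\begin{equation}
\|v^\top Y(\cdot,0)-\phi_na_nY(T_n,0)\|_{L^2(I_n)}
\le\frac{C\Lambda_n\eps_n}{1+|a_n|}\ ,
\label{e:main}
\end{equation}
and, since the determinant is one,
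\begin{equation}
\frac{|a_n|}{C\Lambda_n}\le|a_nY(T_n,0)|\le C\Lambda_n|a_n|\ .
\label{e:main2}
\end{equation}
Note that $\Lambda_n\eps_n\le2^{-n}$, and recall (\ref{e:select}) and
(\ref{e:cover}). If $c\notin S$, then $|a_n|\le\eps_n$ for all large $n$. Thus
$\|v^\top Y(\cdot,0)\|_{L^2(I_n)}\le2C2^{-n}$, and $\mu(0,\infty)<\infty$. If
$c\in S$, then $|a_n|\ge1/\eps_n$ for infinitely many $n$. For these $n$ the
same norm is at least $2^n/C-C2^{-n}$, and $\mu(0,\infty)=\infty$. We conclude
that $S_\omega(p)=S$. \hfill$\Box$

\section{Discreteness of the spectrum.}

We keep the potential of \S4 and fix $c\in S$. Let $G=(H-i)^{-1}$. We use the
spectral averaging inequality (see \cite{CH}): if $H_1$ is self-adjoint and
$f\ge0$ is a bounded operator, then for every vector $u$,
\begin{equation}
\int_{\R}\im\bigl((H_1+\lambda f-i)^{-1}f^{1/2}u,f^{1/2}u\bigr)\,d\lambda
\le\pi\|u\|^2\ .
\label{e:avg}
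\end{equation}
The idea of applying it along one direction of a Gaussian potential is taken
from \cite{FHLM}.

\begin{lemma}
If $c\ne0$, then $\E\im(G\phi_J,\phi_J)\le C|J|^{1-h}/|c|$ for every compact
interval $J\subset[0,\infty)$, where $C$ depends only on $h$.
\end{lemma}

{\bf Proof.} Take $\chi\ge0$ in $C_0^\infty(\R)$, equal to a constant $\chi_0>0$
on $[-1,1]$, whose primitive has Cameron-Martin norm one. By (\ref{e:CM}), the
primitive $F$ of $f(t)=\delta^{h-1}\chi((t-\tau)/\delta)$ also has norm one.
Hence $X=gF+X_1$, where $g$ is standard normal and independent of $X_1$.
Accordingly $H=H_1+cgf$, where $H_1$ depends only on $X_1$ and is almost surely
self-adjoint. We have $\phi_J=f^{1/2}u$ with $\|u\|^2=\delta^{1-h}/\chi_0$, and
the density of $cg$ is at most $1/|c|$. It remains to condition on $X_1$ and to
use (\ref{e:avg}). \hfill$\Box$

\bigskip
{\bf Proof of the second assertion of Theorem 2 (iii).} Suppose first that
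$c\ne0$. Since $|J^{(n)}|^{1-h}\le2^{-n}$, Lemma 5 shows that almost surely
\begin{equation}
\sum_n\im(G\phi_n,\phi_n)<\infty\ .
\label{e:sum}
\end{equation}
The kernel of $G$ is $G(s,t)=\psi_1(s\wedge t)\psi_2(s\vee t)$, where
$\psi_1,\psi_2$ are suitable solutions of $Hu=iu$. By (\ref{e:main}) and
(\ref{e:main2}), on $I_n$ we can write $\psi_j=z_{j,n}\phi_n+r_{j,n}$, where
$$|z_{j,n}|=O(\Lambda_n|a_n|)\ ,\qquad
\|r_{j,n}\|_{L^2(I_n)}=O\Bigl(\frac{\Lambda_n\eps_n}{1+|a_n|}\Bigr)\ ,$$
with constants depending on $\omega$. Insert this in the two integrals
$$\int_{I_n}G(t,t)\,dt=\int_{I_n}\psi_1\psi_2\,dt\ ,\qquad
(G\phi_n,\phi_n)=2\iint_{s<t}\phi_n(s)\psi_1(s)\psi_2(t)\phi_n(t)\,ds\,dt\ .$$
As $\int\phi_n^2=1$, each of them equals $z_{1,n}z_{2,n}+O(\Lambda_n^2\eps_n)$.
So they differ by $O(2^{-n})$. Green's formula gives
$\int_0^\infty|G(s,t)|^2ds=\im G(t,t)$. Hence by (\ref{e:sum}),
$$\iint|G(s,t)|^2ds\,dt=\int_0^\infty\im G(t,t)\,dt<\infty\ .$$

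Now suppose that $c=0\in S$. Then $v_1$ and $v_2$ solve $Hu=0$, and $v_2$ is
square integrable by Proposition 2 (i). Since $L_j\ge2$, we have
$L_1+\dots+L_{n-1}\le\Lambda_n$. With $C_0=\int_0^{T_1}\rho^2dt$, the same
proposition gives
$$\iint_{s<t}v_1(s)^2v_2(t)^2ds\,dt
\le C_0^2+\sum_n(C_0+\Lambda_n+1)\eps_n<\infty\ .$$
Thus $-v_1(s\wedge t)v_2(s\vee t)$ is a Hilbert-Schmidt kernel. Consider the
self-adjoint realization of $-d^2/dt^2+p$ with the boundary condition at $0$
which $v_1$ satisfies. The kernel gives a right inverse of this operator on
compactly supported functions, hence on all of $L^2$ by closedness, and hence it
is the inverse. Passing to the Dirichlet condition changes the resolvent at $i$
by an operator of rank one. This finishes the proof of Theorem 2. \hfill$\Box$

\section{Remarks and applications.}

\subsection{Some choices of the set $S$.}

For $S=\{0\}$ we obtain a smooth potential for which $-d^2/dt^2+p$ is
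self-adjoint with purely discrete spectrum, while almost surely $H(c,\omega)$
has deficiency indices $(1,1)$ for every $c\ne0$. So the growth hypothesis of
\cite[Theorem 2]{M} cannot be replaced by the assumption that the conclusion of
that theorem holds without noise. For $S=\R\setminus\{0\}$, noise of any
strength turns an operator of limit circle type into a self-adjoint one.

By Theorem 1, (\ref{e:beta}) can be self-adjoint exactly for the irrational
$\beta$. By Theorem 2 (i) and Baire's theorem, no continuous $p$ makes it almost
surely self-adjoint exactly for the rational $\beta$.

In our examples with $0\in S$, the operator without noise is not bounded below,
since it has discrete spectrum and $v_2$ has infinitely many zeros. We do not
know whether the noise can destroy self-adjointness when $-d^2/dt^2+p$ is
bounded below as an operator.

\subsection{The potentials $-t^\alpha$.}

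For a pure power, the noise does not move the classical threshold, however rough
it is.

\begin{prop}
Let $h\in(0,1)$ and $p(t)=-t^\alpha$. With probability one, $S_\omega(p)=\R$ if
$0\le\alpha\le2$, and $S_\omega(p)=\emptyset$ if $\alpha>2$.
\end{prop}

{\bf Proof.} The first case is contained in Theorem 2 (ii). Let $\alpha>2$. The
proof of Lemma 2 used only that, near infinity, $\rho_0$ is smooth,
non-increasing and square integrable, with $|\rho_0'|\le\rho_0$. It thus applies
to a smooth positive $\rho=\rho_0$ equal to $t^{-\alpha/4}$ for $t\ge1$. The
corresponding potential (\ref{e:milne}) differs from $-t^\alpha$ by a bounded
function. Since $\mu(T,t)$ increases with $t$, Lemma 2 shows that
$\mathbf P(\sup_{|c|\le R}\mu(T,\infty)\le1)\to1$ as $T\to\infty$. As $R$ is
arbitrary, $H(c,\omega)$ is almost surely of limit circle type for all $c$.
\hfill$\Box$

\end{document}
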